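# Inversion of Sparse In-Line Holograms: Sharp Error Bounds and Greedy Recovery Without Separation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Linearized in-line holography is ill-posed because its transfer function vanishes on infinitely many circles. The known polynomial error bounds need the objects to lie in a common disc, and the known guarantees for the orthogonal matching pursuit (OMP) need weakly correlated particles. We ask what remains if only the total area of the objects is known. Let this area be $m\ge1$ in Fresnel units. We prove that the worst-case noise amplification is of exact order $m^{2/3}$, however the area is scattered over the plane, and that it is attained by a jet-shaped object. We also determine the exact order for phase-shifting materials.

The main tool is an estimate of Stein–Tomas type for all the circles at once, with no band limit. It also shows that OMP recovers every field of $N$ droplets of radius $r$ on a grid within $O\big(N(1+Nr^2/\lambda z)^{4+\delta}\big)$ steps, without any separation condition.

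## 1. Introduction

A plane object $u\in L^2(\mathbb R^2)$ is illuminated with wavelength $\lambda$ and observed at distance $z$. Up to constants, its linearized in-line hologram is
$$Ku=u*\operatorname{Re}h_z,\qquad h_z(x)=\frac1{\mathrm i\lambda z}\exp\Big(\frac{\mathrm i\pi|x|^2}{\lambda z}\Big).$$
The task is to recover $u$ from data $v^\varepsilon$ with $\|v^\varepsilon-Ku\|\le\varepsilon$. Unmarked norms are $L^2$ norms.

Denis, Lorenz and Trede [1] treat this problem for sums of discs with real amplitudes. They give a condition under which OMP selects only correct atoms, and they verify it for well separated droplets on a line. Their error bound has the form $C\varepsilon$, where $C$ is the norm of a pseudoinverse that depends on the unknown configuration. Sparsity has also been observed to suppress the twin image in experiments [2]. This suggests the following question.

*How large can the noise amplification be, if nothing is known about the particles except the total area of their shadows?*

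We choose the unit of length such that $2\lambda z=1$, and we write $\mathrm e(t)=\exp(2\pi\mathrm it)$ and $\hat f(\xi)=\int f(x)\,\mathrm e(-x\cdot\xi)\,dx$. For $0\le\varphi\le\pi/2$ define
$$\widehat{K_\varphi f}(\xi)=\sin\big(\tfrac\pi2|\xi|^2+\varphi\big)\hat f(\xi).$$
This is the usual model for objects made of a single material [8]. Absorbing objects give $K=K_{\pi/2}$, and pure phase objects give $K_0$. With $|\cdot|$ denoting Lebesgue measure, the quantity in question is the reciprocal of
$$\sigma_\varphi(m):=\inf\big\{\|K_\varphi f\|\ :\ \|f\|=1,\ |\{f\ne0\}|\le m\big\}.$$
We show that, with absolute constants,
$$\sigma_\varphi(m)\asymp\min\{m^{-2/3},\ \varphi+m^{-1}\},\qquad m\ge1.$$

Section 2 collects the bounds that follow from earlier work and from dispersion. Section 3 proves the main estimate, which limits how often a propagating wave can be found in a set of given area. In section 4 we deduce the sharp error bound, and in section 5 the recovery result for OMP. Throughout, $c$ and $C$ are positive constants which may change from line to line.

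## 2. Known Error Bounds

Let $U^t$ be the unitary Fourier multiplier $\mathrm e(-t|\xi|^2/2)$. It is the convolution with $(\mathrm it)^{-1}\mathrm e(|x|^2/2t)$, and $U=U^1$ maps an object to its twin image. Comparing multipliers gives
$$\|(U-e^{2\mathrm i\varphi})f\|=2\|K_\varphi f\|,\qquad\text{hence}\qquad\|(U^n-e^{2\mathrm in\varphi})f\|\le2n\|K_\varphi f\|. \tag{1}$$
So an object is hard to see exactly when it nearly images itself.

Maretzke and Hohage [8] proved that for objects supported in a *disc* of area $m\ge1$,
$$\|K_\varphi f\|\ge c\min\{m^{-1/2},\varphi+m^{-1}\}\,\|f\|.$$
Finite detectors are treated in [9]. For scattered particles this bound must be applied to an enclosing disc, so it deteriorates as they move apart.

Bounds in terms of area alone follow from uncertainty principles, because $|Uf|$ is the modulus of the Fourier transform of $\mathrm e(|x|^2/2)f$; cf. [13]. The principle of Donoho and Stark [3] gives $\sigma_\varphi(m)\ge(1-m)/2$, which is void for $m\ge1$. In the simulations of [1] ($r=50\,\mu$m, $\lambda=0.6328\,\mu$m, $z=200\,$mm), the value $m=1$ corresponds to about 32 droplets. Jaming's extension of Nazarov's inequality [6] gives $\sigma_\varphi(m)\ge c\,e^{-Cm^2}$.

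Using all powers of $U$ already does better. The size of the kernel gives
$$\|1_EU^k1_E\|\le|E|/|k|,\qquad k\ne0. \tag{2}$$
For a unit vector $f$ supported in $E$, (1) and (2) yield $1-|E|/n\le2n\|K_\varphi f\|$. Taking $n=\lceil2m\rceil$ shows $\sigma_\varphi(m)\ge c/m$ for $m\ge1$.

The exponent $2/3$ is the one that the Stein–Tomas theorem [12] gives for a single circle. The difficulty is that the transfer function vanishes on infinitely many circles. Their contributions are not orthogonal on $E$, and the sum of the single-circle estimates diverges.

## 3. Residence Time in Sets of Finite Area

Fix a smooth Fourier multiplier $\Pi$ with values in $[0,1]$ which vanishes for $|\xi|\le1/4$ and equals $1$ for $|\xi|\ge1/2$. For an integer $T\ge1$ let $S(T,m)$ be the least constant such that
$$\sum_{n=0}^{T-1}\|1_EU^n\Pi f\|^2\le S(T,m)\,\|f\|^2\qquad\text{for all }f\in L^2(\mathbb R^2),\ |E|\le m .$$
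The same constant serves for any $T$ consecutive integers. Clearly $S(T,m)\le T$. Schur's test for the operator matrix $(1_EU^{n-n'}1_E)_{n,n'}$, together with (2), gives
$$S(T,m)\le1+2m(1+\log T). \tag{3}$$

To improve the dependence on $m$ we need three lemmas. The first says that a wave with nonzero velocity crosses a line essentially once. It is a discrete-time relative of the one-dimensional smoothing estimate [7].

**Lemma 3.1 (Flux through a line).** *Let $H$ be multiplication by the indicator function of $\{x_1>x_1^0\}$, and let $\hat f$ be supported in $\{|\xi_1|\ge1/8\}$. Then for every integer $k\ge1$,*
$$\sum_{n\in\mathbb Z}\big\|[H,U^k]\,U^nf\big\|^2\le Ck\,\|f\|^2 .$$

*Proof.* We may take $x_1^0=0$. Freezing $\xi_2$ reduces the claim to one dimension. By splitting $f$, reflection and density, we may assume $\hat f\in C_c^\infty(1/8,\infty)$.

Put $a=\xi^2/2$ and $b=\eta^2/2$. On the Fourier side, $[H,U^k]$ has the kernel
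$$\frac{\mathrm e(-kb)-\mathrm e(-ka)}{2\pi\mathrm i\,(\xi-\eta)} .$$
For $\eta>0$ we write
$$\frac1{\xi-\eta}=1_{\xi>0}\frac{\sqrt{\xi\eta}}{a-b}+\kappa(\xi,\eta),\qquad|\kappa(\xi,\eta)|\le\frac1{|\xi|+\eta}. \tag{4}$$
The bound is clear for $\xi<0$. For $\xi>0$ it follows from $\kappa=\dfrac{\sqrt\xi-\sqrt\eta}{(\sqrt\xi+\sqrt\eta)(\xi+\eta)}$.

Let $\Phi(b)=\eta^{-1/2}\hat f(\eta)$, extended by zero, so that $\|\Phi\|=\|f\|$. We have
$$\frac{\mathrm e(-kb)-\mathrm e(-ka)}{2\pi\mathrm i(a-b)}=\mathrm e(-ka)\int_0^k\mathrm e(t(a-b))\,dt .$$
Hence the first term of (4), applied to $U^nf$, produces the function
$$1_{\xi>0}\sqrt\xi\;\mathrm e(-ka)\int_0^k\mathrm e(ta)\,\hat\Phi(t+n)\,dt .$$
Since $da=\xi\,d\xi$, its squared norm is at most $\int_n^{n+k}|\hat\Phi|^2$. The sum over $n$ is at most $k\|f\|^2$.

For the second term of (4) put
$$g_n(\xi)=\int\kappa(\xi,\eta)\,\mathrm e(-nb)\hat f(\eta)\,d\eta=\int\mathrm e(-nb)\,\kappa(\xi,\eta)\hat f(\eta)\,\frac{db}\eta .$$
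This term contributes at most $\|g_{n+k}\|+\|g_n\|$ to the $n$th norm. So it suffices to show $\sum_n\|g_n\|^2\le C\|f\|^2$.

Split the integral into the ranges $j\le b<j+1$, $j\ge0$. On the $j$th range, within the support of $\hat f$, we have $\eta\asymp t_j:=\sqrt{j+1}$. Let $c_j$ be the $L^2(d\eta)$ norm of $\hat f$ on this range. Parseval's identity on each range and the triangle inequality give
$$\Big(\sum_n|g_n(\xi)|^2\Big)^{1/2}\le C\sum_j\frac{c_j\,t_j^{-1/2}}{|\xi|+t_j}\le C\int_1^\infty\frac{\theta(t)\,dt}{|\xi|+t},$$
where $\theta=c_jt_j^{1/2}$ on $[t_j,t_{j+1})$. Here we used $t_{j+1}-t_j\asymp1/t_j$, which also gives $\|\theta\|\le C\|f\|$. Hilbert's integral inequality finishes the proof. ∎

Next we treat waves that travel almost parallel to a fixed direction.

**Lemma 3.2 (Narrow beams).** *Let $\hat f$ be supported in $\{|\xi_1|\ge1/8,\ |\xi_2|\le w\}$, let $|E|\le m$, and let $1\le D\le T$ be integers. Then*
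$$\sum_{n=0}^{T-1}\|1_EU^nf\|^2\le C\Big(D\log^2\frac{2T}D+wm\sqrt{\frac TD}\Big)\|f\|^2 .$$

*Proof.* Let $\|f\|=1$. Cut the plane by lines $x_1=\text{const}$ into strips $Q_1,\dots,Q_D$, the outer ones unbounded, such that each $E_j=E\cap Q_j$ has measure at most $m/D$. Choose $l_0$ with $2^{l_0}\le T/D<2^{l_0+1}$. Below, $n$ runs from $0$ to $T_1-1$, where $T_1\in[T,2T]$ is a multiple of $2^{l_0}$.

Put $G_j(n)=U^{-n}1_{Q_j}U^nf$. These functions have spectrum in $\{|\xi_2|\le w\}$, and $1_{E_j}U^nf=1_{E_j}U^nG_j(n)$. Lemma 3.1, applied to the edges of $Q_j$, gives
$$\sum_{n\in\mathbb Z}\|G_j(n+k)-G_j(n)\|^2\le C|k| .$$
Let $G_j^l(n)$ be the mean of $G_j$ over the dyadic block of length $2^l$ containing $n$. By convexity,
$$\sum_n\|G_j(n)-G_j^l(n)\|^2\le2^{-l}\sum_{|k|<2^l}\sum_n\|G_j(n+k)-G_j(n)\|^2\le C2^l .$$
Write $G_j=\sum_{l=0}^{l_0}g_j^l$, where $g_j^l=G_j^l-G_j^{l+1}$ for $l<l_0$ and $g_j^{l_0}=G_j^{l_0}$. Then $g_j^l$ is constant on dyadic blocks of length $2^l$, and
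$$\sum_{j,n}\|g_j^l(n)\|^2\le CD2^l. \tag{5}$$
For $l=l_0$ this follows from $\sum_j\|G_j(n)\|^2=1$ and $T_1\le4D2^{l_0}$.

For $k\neq0$, the kernel of $U^k$ composed with the projection onto $\{|\xi_2|\le w\}$ is bounded by $2w|k|^{-1/2}$. Schur's test on each block therefore gives
$$\sum_n\|1_{E_j}U^ng_j^l(n)\|^2\le2^{-l}\Big(1+\frac{8wm}D\,2^{l/2}\Big)\sum_n\|g_j^l(n)\|^2 .$$
By (5), the sum over $j$ is at most $C(D+wm2^{l/2})$. Now take square roots and sum over $0\le l\le l_0$. ∎

General waves will be decomposed into wave packets. Fix a Schwartz function $\gamma$ with $\|\gamma\|=1$ and with $\hat\gamma$ supported in the unit disc. Put
$$\gamma_{y,\eta}(x)=T^{-1/2}\gamma\Big(\frac{x-y}{\sqrt T}\Big)\mathrm e(\eta\cdot x),\qquad Wf(y,\eta)=\langle f,\gamma_{y,\eta}\rangle .$$
By Plancherel's theorem $W$ is an isometry into $L^2(\mathbb R^4)$. For measurable $\Omega\subset\mathbb R^4$ let $f_\Omega=W^*(1_\Omega Wf)$. Then
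$$f_{\mathbb R^4}=f,\qquad\|f_\Omega\|^2\le\int_\Omega|Wf|^2. \tag{6}$$

**Lemma 3.3 (Packets follow rays).** *Let $0\le n\le T$, $L\ge1$ and $q>0$. If $\operatorname{dist}(y+n\eta,E)\ge L\sqrt T$ for all $(y,\eta)\in\Omega$, then $\|1_EU^n\Pi f_\Omega\|\le C_qL^{-q}\|f\|$.*

*Proof.* We have
$$U^n\gamma_{y,\eta}(x)=\mathrm e\big(\eta\cdot x-n|\eta|^2/2\big)\,T^{-1/2}(U^{n/T}\gamma)\Big(\frac{x-y-n\eta}{\sqrt T}\Big).$$
Substituting $y'=y+n\eta$ and integrating over $\eta$ first gives
$$U^nf_\Omega(x)=\int T^{-1/2}(U^{n/T}\gamma)\Big(\frac{x-y'}{\sqrt T}\Big)\,\Theta(y',x)\,dy' .$$
Here $\iint|\Theta|^2\le\|f\|^2$ by Plancherel's theorem, and $\Theta(y',\cdot)=0$ if $\operatorname{dist}(y',E)<L\sqrt T$.

The functions $U^s\gamma$, $0\le s\le1$, are bounded in the Schwartz space. By Cauchy–Schwarz in $y'$, the norm of $U^nf_\Omega$ on the $(L\sqrt T/2)$-neighbourhood of $E$ is thus at most $C_qL^{-q}\|f\|$. Finally, $1-\Pi$ is convolution with a Schwartz function, whose $L^1$ norm outside the disc of radius $L\sqrt T/2$ is at most $C_qL^{-q}$. ∎

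The geometric input is the simplicial partition theorem.

**Theorem 3.4 (Matoušek [10]).** *There is a constant $C_0\ge1$ with the following property. For $P\ge2$, any set of $M\ge2P$ points in the plane can be split into at most $P$ classes of at most $C_0M/P$ points each. Each class lies in a triangle, possibly degenerate or unbounded, and every line meets the interiors of at most $C_0\sqrt P$ of these triangles.*

The next proof follows the division into cellular, transverse and tangential parts used by Guth [5]. We partition the set $E$ rather than space-time. Since the walls are straight, there are only boundedly many tangential directions, and Lemma 3.2 covers them.

**Theorem 3.5 (Residence time).** *For $0<\delta<1/4$, $m\ge1$ and $T\ge1$,*
$$S(T,m)\le C_\delta\,m^{2/3}\Big(\frac T{m^{2/3}}\Big)^{\delta}.$$

The loss is a power of the ratio $T/m^{2/3}$, so nothing is lost at the critical time $T\asymp m^{2/3}$.

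*Proof.* Put $\Psi(T,m)=m^{2(1-\delta)/3}T^\delta$. Since $2(1-\delta)/3>1/2$, we can fix an integer $P\ge4C_0$, and then $\Lambda\ge4$, such that
$$6C_0\sqrt P\,\Big(\frac{2C_0}P\Big)^{2(1-\delta)/3}\le\frac13,\qquad108P^2\Big(\frac2\Lambda\Big)^\delta\le\frac13. \tag{7}$$
Fix $T_0\ge\Lambda$ with $2\Lambda T_0^{-3/8}\le1/8$. These numbers depend only on $\delta$.

If $m\le P$, the claim follows from (3). If $T\le T_0$ or $T\le m^{2/3}$, it follows from $S\le T$. In the remaining case we shall prove
$$S(T,m)\le6C_0\sqrt P\;S\Big(T,\frac{2C_0m}P\Big)+108P^2\,S\big(\lceil T/\Lambda\rceil,m\big)+C_\delta\Psi(T,m). \tag{8}$$
In both terms on the right the arguments are at least $1$ and their product is at most $Tm/2$. Also $\lceil T/\Lambda\rceil\le2T/\Lambda$. By (7), induction on $\lfloor\log_2(Tm)\rfloor$ then gives $S\le B\Psi$, provided $B$ covers the initial cases and exceeds three times the constant in (8).

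To prove (8), let $\|f\|=1$ and set
$$R=T/m^{2/3},\qquad L=R^{\delta/2},\qquad w=\Lambda L/\sqrt T .$$
Then $1\le L\le T^{1/8}$ and $2w\le1/8$.

*The partition.* By inner regularity we may assume that $E$ is compact and has positive measure. Cover it by at least $2P$ squares of a grid of mesh at most $1/2$, with total area at most $2m$. Apply Theorem 3.4 to their centres. This splits $E$ into at most $P$ sets $E_i$ with $|E_i|\le2C_0m/P$, where $E_i$ lies within distance $1$ of a triangle $\Delta_i$. Let $\mathcal L$ be a family of at most $3P$ lines covering the boundaries of all the triangles. Let $\nu_\ell$ be a unit normal of $\ell\in\mathcal L$.

*The tangential part.* By disjoint frequency cutoffs write $f=g+\sum_{\ell}f_\ell$. Here $\hat f_\ell$ is supported in the strip $|\xi\cdot\nu_\ell|\le2w$, and $\hat g$ vanishes on all these strips. After a rotation, $\Pi f_\ell$ satisfies the hypothesis of Lemma 3.2 with width $2w$. Taking $D=\lceil m^{2/3}\rceil$ gives
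$$\sum_{n<T}\Big\|1_EU^n\Pi\sum_\ell f_\ell\Big\|^2\le CP\,m^{2/3}\big(\log^2(2R)+\Lambda L\big)\le C_\delta\Psi(T,m). \tag{9}$$

*Sorting the remaining packets.* Wherever $Wg(y,\eta)\neq0$, we have $|\eta\cdot\nu_\ell|\ge2w-T^{-1/2}\ge w$ for all $\ell$. We consider only such $(y,\eta)$.

Let $\Omega_i$ be the set of those for which the line $y+\mathbb R\eta$ meets the interior of $\Delta_i$. Then
$$\sum_i1_{\Omega_i}\le C_0\sqrt P. \tag{10}$$

Divide $\{0,\dots,T-1\}$ into consecutive blocks $J$ of length $\lceil T/\Lambda\rceil$, the last one possibly shorter. Let $\Gamma_J$ be the set of $(y,\eta)$ such that, for some $n\in J$, the point $y+n\eta$ lies within $2L\sqrt T$ of a line of $\mathcal L$. A ray is that close to a given line during a time interval of length at most $4L\sqrt T/w=4T/\Lambda$. Such an interval meets at most six blocks. Hence
$$\sum_J1_{\Gamma_J}\le18P. \tag{11}$$

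On $E_i$ and for $n\in J$ we use the decomposition
$$g=g_{\Omega_i}+g_{\Gamma_J\setminus\Omega_i}+g_{(\Omega_i\cup\Gamma_J)^c}.$$

*The cellular part.* By (6) and (10),
$$\sum_i\sum_{n<T}\|1_{E_i}U^n\Pi g_{\Omega_i}\|^2\le C_0\sqrt P\;S(T,2C_0m/P).$$

*The transverse part.* By (6) and (11),
$$\sum_i\sum_J\sum_{n\in J}\|1_{E_i}U^n\Pi g_{\Gamma_J\setminus\Omega_i}\|^2\le18P^2\,S(\lceil T/\Lambda\rceil,m).$$

*The remainder.* Let $(y,\eta)\notin\Omega_i\cup\Gamma_J$ and $n\in J$. Then $y+n\eta$ is not interior to $\Delta_i$, and it is farther than $2L\sqrt T$ from the boundary of $\Delta_i$. Its distance from $E_i$ is therefore at least $L\sqrt T$. By Lemma 3.3 with $q=1/\delta$, these packets contribute at most $C_\delta PT/R=C_\delta Pm^{2/3}$ in total.

Thus $\sum_{n<T}\|1_EU^n\Pi g\|^2$ is at most three times the sum of the last three bounds. Combining this with (9) costs another factor $2$ and gives (8). ∎

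In frequency terms, Theorem 3.5 is a restriction estimate for a Fresnel zone plate.

**Proposition 3.6 (All circles at once).** *For $\tau>0$ let $Z_\tau$ be the projection onto the frequencies with $|\cos(\pi|\xi|^2/2)|\le\tau$. If $m\ge1$, $|E|\le m$ and $0<\delta<1/4$, then*
$$\|1_EZ_\tau\|^2\le C_\delta\,(\tau m^{2/3})^{1-\delta}.$$

*Proof.* The claim is trivial for $\tau>1/2$. Otherwise $\Pi Z_\tau=Z_\tau$. Let $T=\lfloor1/(2\tau)\rfloor$. On the frequencies in question, the multiplier of $T^{-1}\sum_{n<T}(-U)^n$ differs from $1$ by at most $(T-1)\tau\le1/2$. Hence every $g=Z_\tau g$ can be written as $T^{-1}\sum_{n<T}(-U)^n\Pi g'$ with $\|g'\|\le2\|g\|$. By Cauchy–Schwarz, $\|1_Eg\|^2\le4T^{-1}S(T,m)\|g\|^2$, and Theorem 3.5 applies. ∎

## 4. Sharp Error Bounds for Digital Holography

### Analysis

**Theorem 4.1 (Stability in terms of area).** *There are absolute constants $c,C>0$ such that for all $m\ge1$ and $0\le\varphi\le\pi/2$,*
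$$c\min\{m^{-2/3},\varphi+m^{-1}\}\le\sigma_\varphi(m)\le C\min\{m^{-2/3},\varphi+m^{-1}\}.$$
*The same holds if only real objects are admitted.*

*Proof.* Let $\|f\|=1$, let $f$ vanish outside a set $E$ with $|E|\le m$, and put $s=\|K_\varphi f\|$. Then
$$1\le\|(1-\Pi)f\|+\|1_E\Pi f\|. \tag{12}$$
Since $|\hat f|^2\le m$, the norm of $\hat f$ on the disc $|\xi|^2\le1/(16\pi m)$ is at most $1/4$. On the rest of the disc $|\xi|\le1/2$, the multiplier of $K_\varphi$ is at least $c(\varphi+1/m)$. Thus
$$\|(1-\Pi)f\|\le\frac14+\frac{Cs}{\varphi+1/m}.$$

By Theorem 3.5 with $\delta=1/5$, there is an integer $T\le Cm^{2/3}$ with $S(T,m)\le T/16$. So $\|1_EU^n\Pi f\|\le1/4$ for some $n<T$. By (1),
$$\|1_E\Pi f\|\le\tfrac14+2Ts .$$
Inserting both estimates into (12) proves the lower bound.

For the upper bound fix a smooth function $b\ne0$ supported in the unit square. The multiplier of $K_\varphi$ is bounded in modulus by $\varphi+\pi|\xi|^2/2$. Hence $f(x)=b(x/\sqrt m)$ satisfies $\|K_\varphi f\|\le C(\varphi+1/m)\|f\|$.

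Next let $\rho\in[1,\sqrt2]$ solve $\pi\rho^2/2+\varphi=\pi$, and take Knapp's example
$$f(x)=b\Big(\frac{x_1}{m^{2/3}},\frac{x_2}{m^{1/3}}\Big)\,\mathrm e(\rho x_1). \tag{13}$$
The multiplier is bounded in modulus by $C(|\xi_1-\rho|+|\xi_1-\rho|^2+\xi_2^2)$. Therefore $\|K_\varphi f\|\le Cm^{-2/3}\|f\|$. Since $K_\varphi$ maps real functions to real functions, the real or the imaginary part of $f$ satisfies the same inequality. ∎

In physical units, for absorbing objects, this answers the question of the introduction.

**Proposition 4.2 (Error bound).** *Let $u$ and $\tilde u$ each vanish outside a set of area at most $a$, and let both $Ku$ and $K\tilde u$ lie within $\varepsilon$ of the data. Then*
$$\|u-\tilde u\|\le C\Big(1+\frac a{\lambda z}\Big)^{2/3}\varepsilon .$$
*No reconstruction method has a smaller worst-case error, apart from the constant, even on nonnegative objects.*

*Proof.* Apply Theorem 4.1 to $u-\tilde u$. For the converse, take a real $f$ with support of area at most $a$, with $\|Kf\|=2\varepsilon$ and $\|f\|\ge c(1+a/\lambda z)^{2/3}\varepsilon$. It exists by Theorem 4.1 if $a\ge2\lambda z$, and by $\|K\|\le1$ otherwise. Its positive and negative parts $f_\pm$ are both consistent with the data $K(f_++f_-)/2$. Every method errs by at least $\|f\|/2$ on one of them. ∎

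**Remark 4.3.** Consider $N$ disjoint droplets of radius $r$ in any arrangement. Their unit-normed atoms are orthonormal. So the least squares coefficients on the true support, as in the error bound of [1], satisfy
$$\|\hat\alpha-\alpha\|_{\ell^2}\le C\big(1+Nr^2/\lambda z\big)^{2/3}\varepsilon .$$

### The Extremal Example

For absorbing objects, (13) describes a jet of length $m^{2/3}$ and width $m^{1/3}$. It is modulated along its axis with period $1$, that is $\sqrt{2\lambda z}$. Such a jet is harder to reconstruct than any object in a disc of the same area, where the exponent is $1/2$ by [8]. Theorem 4.1 says that no other arrangement is worse by more than a constant.

By Vitali's covering theorem, real combinations of disjoint discs in a rectangle are dense in its real $L^2$ space. Hence the exponent $2/3$ is also sharp for droplet fields with free radii and amplitudes.

## 5. Exact Inversion Without Separation

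We now use the planar dictionary of [1],
$$e_i=\frac{1_{B_r(i)}}{\sqrt\pi\,r},\qquad d_i=\frac{Ke_i}{\|Ke_i\|},\qquad i\in\Delta\mathbb Z^2,$$
with any grid spacing $\Delta>0$. In each step OMP selects an index that maximizes $|\langle\varrho,d_i\rangle|$, where $\varrho=v^\varepsilon-K\hat u$ is the residual. It then recomputes $\hat u$ by least squares over all selected atoms. We start with $\hat u=0$ and stop when $\|\varrho\|\le2\varepsilon$. In this section hats denote reconstructions. Unlike [1], we allow wrong atoms to be selected.

There is a constant $A\ge1$, depending only on $\Delta/r$, such that for every finite sum $g=\sum\beta_ie_i$ and every index set $I$,
$$\|g\|\le A\|\beta\|_{\ell^2},\qquad\|\beta\|_{\ell^2(I)}\le A\,\|g\|_{L^2(\bigcup_{i\in I}B_{2r}(i))}. \tag{14}$$
The first inequality follows from bounded overlap. For the second, choose a small disc centred on $\partial B_r(i)$ that meets no other circle of the dictionary. On its two parts $g$ is constant, and the two values differ by $\beta_i/(\sqrt\pi r)$. Translation invariance and bounded overlap now give the claim.

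Theorem 4.1 alone does not suffice for the analysis of OMP, because $\sigma_{\pi/2}(m)^{-2}$ grows faster than linearly in $m$. The part of an object on a smaller set is better determined.

**Lemma 5.1 (Two areas).** *Let $1\le m\le m'$, $|E|\le m$ and $|\{g\ne0\}|\le m'$. Then for $0<\delta<1/4$,*
$$\|1_Eg\|\le C_\delta\,m^{2/3}\,(m'/m)^{(1+\delta)/3}\,\|Kg\| .$$

*Proof.* Put $\tau_j=2^j(m')^{-2/3}$. Write $g=\sum_{j\ge0}g_j$ with $g_0=Z_{\tau_0}g$ and $g_j=(Z_{\tau_j}-Z_{\tau_{j-1}})g$. Then $\|g_j\|\le C\|Kg\|/\tau_j$. This holds by Theorem 4.1 for $j=0$, and by the size of the multiplier for $j\ge1$. Proposition 3.6 gives
$$\|1_Eg\|\le C_\delta\sum_{j\ge0}(\tau_jm^{2/3})^{(1-\delta)/2}\,\tau_j^{-1}\,\|Kg\| .$$
This geometric series is bounded by a constant times its first term. ∎

The counting argument in the next proof is that of Zhang [14]; see also [4, section 6.4]. Temlyakov [11] observed that conditions involving only the coefficients on the true support can replace restricted isometry. What is new here is that holography satisfies such a condition for every configuration.

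**Theorem 5.2 (OMP recovers every droplet field).** *Let $u=\sum_{i\in I}\alpha_ie_i$ with $|I|=N$ and arbitrary real amplitudes. Let $\|v^\varepsilon-Ku\|\le\varepsilon$ and $F=Nr^2/(\lambda z)$. For every $\delta>0$, OMP stops after at most*
$$CN(1+F)^{4+\delta}$$
*steps, and its output satisfies $\|\hat\alpha-\alpha\|_{\ell^2}\le C(1+F)^{10/3+\delta}\varepsilon$. The constant $C$ depends only on $\delta$ and $\Delta/r$. In particular, recovery is exact for $\varepsilon=0$.*

*Proof.* In our units put $m=1+4\pi Nr^2\asymp1+F$. Fix a small $\delta'>0$ and a number $X\ge1$, and consider only the first $XN$ steps. Any combination $g=\sum\beta_ie_i$ of true and selected atoms then has support of area at most $2Xm$. By (14) and Lemma 5.1,
$$\|\beta\|_{\ell^2(I)}\le V\|Kg\|,\qquad V:=Cm^{2/3}X^{(1+\delta')/3}\ge2. \tag{15}$$

*One step.* Let $u'$ be a partial sum of $u$ in which at most $k$ atoms are not yet selected. Suppose that $\|v^\varepsilon-Ku'\|^2\le\theta<\|\varrho\|^2$. For $g=u'-\hat u$ we have $Kg\ne0$ and
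$$2\langle\varrho,Kg\rangle=\|\varrho\|^2+\|Kg\|^2-\|v^\varepsilon-Ku'\|^2\ge2\big(\|\varrho\|^2-\theta\big)^{1/2}\|Kg\| .$$
The residual is orthogonal to the selected $d_i$, and $\|Ke_i\|\le1$. So (15) gives
$$\langle\varrho,Kg\rangle\le\sqrt k\,V\,\|Kg\|\max_i|\langle\varrho,d_i\rangle| .$$
The next step lowers $\|\varrho\|^2$ by at least $\max_i|\langle\varrho,d_i\rangle|^2$. Hence it reduces $\|\varrho\|^2-\theta$ to at most $1-1/(kV^2)$ times its value.

*One phase.* At the start of a phase, let $b_1\ge b_2\ge\dots>0$ be the moduli of the true coefficients that are not yet selected. If there are none, then $\|\varrho\|\le\varepsilon$ and OMP has stopped.

Put $s_j=\sum_{l\ge2^j}b_l^2$, and let $u_j$ be $u$ with the terms $l\ge2^j$ deleted. It has fewer than $2^j$ unselected atoms, and by (14),
$$\|v^\varepsilon-Ku_j\|^2\le2A^2s_j+2\varepsilon^2 .$$
Let $\mu=14A^2V^2$, and let $j_*$ be the least $j\ge1$ with $s_j\le s_{j-1}/\mu$. Then $s_{j_*-1}>0$, so $2^{j_*-1}\le N$.

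We follow the quantity $Y=\|\varrho\|^2-2\varepsilon^2$. Initially $Y\le3A^2s_0$, because $u_0$ consists of selected atoms. Suppose $Y\le3A^2s_{j-1}$, and apply the one-step estimate with $u'=u_j$. After $\lceil2^jV^2\log(3\mu)\rceil$ further steps, OMP has stopped or
$$Y\le2A^2s_j+A^2s_{j-1}/\mu .$$
For $j<j_*$ the right side is at most $3A^2s_j$, so we can continue. For $j=j_*$ it is at most $3A^2s_{j_*-1}/\mu$, and the phase ends. It has taken at most $C2^{j_*}V^2\log V$ steps.

If OMP has not stopped, then $\|\varrho\|>2\varepsilon$. Therefore $\|K(u-\hat u)\|^2\le\frac94\|\varrho\|^2\le\frac92Y$. By (15), the squares of the true coefficients that are still unselected sum to at most
$$\tfrac{27}2A^2V^2s_{j_*-1}/\mu<s_{j_*-1}.$$
So at least $2^{j_*-1}$ true atoms were selected during the phase.

*Counting.* Each completed phase costs at most $CV^2\log V$ steps per true atom that it selects. The last phase costs at most $CNV^2\log V$ steps. Hence OMP stops within $CNV^2\log V$ steps, provided this number is below $XN$.

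Now $V^2=Cm^{4/3}X^{2(1+\delta')/3}$. The proviso therefore holds for $X=C'm^{4+\delta}$, if $\delta'$ is small in terms of $\delta$ and $C'$ is large.

At termination $\|K(u-\hat u)\|\le3\varepsilon$, and $u-\hat u$ has support of area at most $2Xm$. Theorem 4.1 and (14) give the error bound. ∎

## 6. Conclusion and Future Prospects

In the linearized planar model with an unbounded detector, the shadow area alone controls the ill-posedness of in-line holography. The worst-case noise amplification for absorbing objects is of exact order $m^{2/3}$. No assumption on diameter, shape, separation or bandwidth is needed. Moreover, OMP succeeds on every droplet field on the grid if it may take additional steps.

Some questions remain open. We do not know whether the factor $(T/m^{2/3})^\delta$ in Theorem 3.5 can be dropped; it does not affect Theorem 4.1. The exponents in Theorem 5.2 are not claimed to be optimal. Our extremal objects use variable amplitudes and small discs, so identical opaque droplets may allow a better exponent than $2/3$. Finally, it would be useful to have a bound of this kind for particles at several depths.
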